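# Species sampling models: consistency for the number of species when many remain unseen

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study the posterior distribution of the number of species $K$ when the true number $k$ grows with the sample size $n$. The model normalizes $K$ abundances, whose common distribution is a Dirichlet process centred at a lognormal. Suppose that $n$ is proportional to $k$ and that the true abundances are drawn independently from a distribution with finite mean. The outcome then depends on the tail of the prior $\pi$ for $K$. If $\pi(l)\propto\exp(-l^\gamma)$ with $0<\gamma<1$, the posterior of $K/k$ concentrates at one for every such distribution. Geometric and Poisson priors underestimate $k$ for every such distribution. Power-law priors overestimate it by an unbounded factor, along a subsequence, for a generic distribution on $(0,1]$. For the first class of priors, with $n$ at most polynomial in $k$, consistency at all populations whose frequencies exceed a constant multiple of $1/k$ holds if and only if $(n\log k)/k\to\infty$. This is the known threshold for the existence of a consistent estimator.

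*Some key words:* Bayesian consistency; Dirichlet process; Gibbs-type prior; Species sampling model; Unseen species.

## 1. INTRODUCTION

This paper asks whether a species sampling model can count species that it has not seen. Our starting point is Bissiri et al. (2013), who normalize $K$ independent abundances with a given distribution and prove that the posterior of $K$ is consistent. Their population is fixed as the sample grows, so every species is eventually observed. In applications a sizeable fraction of the species is missing from the sample. To describe that situation, the true number of species $k$ must grow with the sample size $n$.

Much is known about this regime outside the Bayesian framework. Mao & Lindsay (2007) show that only one-sided confidence statements are possible without assumptions on the rare species. When all frequencies are at least of order $1/k$, a consistent estimator exists exactly when $n$ is of larger order than $k/\log k$ (Valiant & Valiant, 2011; Wu & Yang, 2019). Dirichlet process mixtures have been used to estimate the number of species, for instance by Guindani et al. (2014), but we know of no theorem on the consistency of the resulting posterior.

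We give the abundance distribution a Dirichlet process prior with lognormal base measure. For a class of priors on $K$ that includes the stretched exponentials, we prove that the posterior does not overestimate $k$ at any population, and we determine the sample size it needs to be consistent. The prior depends neither on $n$ nor on a lower bound for the frequencies. We also prove that exponential and polynomial tails, which are the usual choices, both lead to inconsistency when $n$ is proportional to $k$, in opposite directions. Tail conditions on a hyperprior govern consistency for the sampling distribution in De Blasi et al. (2013) and Linero (2026). Here the parameter is $K$ itself, and the tail can be too light as well as too heavy.

## 2. THE MODEL

Let $K$ have prior $\pi$, with $\pi(l)>0$ for every $l\ge1$. Independently, let $F$ be a Dirichlet process with parameter $\theta H$, where $\theta>0$ and $H$ is the lognormal distribution with parameters $0$ and $\sigma^2>0$. Given $F$ and $K$, the abundances $V_1,\ldots,V_K$ are independent with distribution $F$. The observations are drawn from

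$$\sum_{j=1}^K P_{j,K}\,\delta_{Z_j},\qquad P_{j,K}=V_j\Big/\sum_{l=1}^KV_l,\tag{1}$$

where the labels $Z_j$ are independent draws from a diffuse distribution, independent of everything else. Conditionally on $F$, this is the model of Bissiri et al. (2013).

Suppose that the sample contains $K_n$ species, observed $n_1,\ldots,n_{K_n}$ times. Since the weights are exchangeable, the posterior is

$$\pi_n(l)\propto\pi(l)\,\frac{l!}{(l-K_n)!}\,\mathbb E\Big(\prod_{j=1}^{K_n}P_{j,l}^{n_j}\Big)\qquad(l\ge K_n).\tag{2}$$

We measure the tail of $\pi$ by

$$\rho(l)=l\log\{\pi(l)/\pi(l+1)\}.$$

This function is bounded for power laws and for the prior of Gnedin (2010). It is at least of order $l$ for Poisson and negative binomial priors, including the geometric prior of Zhang & Stern (2009). For $\pi(l)\propto\exp(-l^\gamma)$ we have $\rho(l)\sim\gamma l^\gamma$.

## 3. CONSISTENCY

For each $k$, consider a population with frequencies $p_1,\ldots,p_k>0$, from which $n=n(k)\geq1$ observations are drawn with replacement. Limits are taken as $k\to\infty$, and we assume throughout that $\log n=O(\log k)$.

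A statement holds *with high probability* if its probability tends to one when the sample is drawn from the population and $K$ is then drawn from $\pi_n$. The posterior is *consistent* if, for every $\varepsilon>0$, $|K/k-1|<\varepsilon$ with high probability. Write

$$k(s)=|\{i:np_i<s\}|,\qquad \beta_k=\log\{2+k/\rho(k)\}.$$

**THEOREM 1.** *Assume that:*

*a) $\rho(l)/(\log l)^{14}\to\infty$;*

*b) $\rho$ is regularly varying.*

*Then there are $c,C>0$ such that, for every sequence of populations, with high probability and simultaneously for all $s>0$,*

$$-\frac{k(s)}k-C\exp\{-c(s\beta_k)^{1/2}\}-k^{-1/3}\ \le\ \frac Kk-1\ \le\ C\,\frac{(\log k)^{14}}{\rho(k)}.\tag{3}$$

No condition is placed on the rare or the abundant species. By (3), the posterior accounts for the species whose expected count is much larger than $1/\beta_k$. The next result shows that this order is exact.

**THEOREM 2.** *Under the assumptions of Theorem 1, the posterior is consistent for every sequence of populations with $\liminf k\min_ip_i>0$ if and only if $n\beta_k/k\to\infty$.*

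**COROLLARY 1.** *Let $\pi(l)\propto\exp(-l^\gamma)$ with $0<\gamma<1$. The condition in Theorem 2 is then $(n\log k)/k\to\infty$. If $\min_ip_i\ge\delta/k$ and $n\le k\log k$, then with high probability*

$$|K/k-1|\le C\exp[-c\{\delta(n\log k)/k\}^{1/2}].$$

The Corollary follows from $\beta_k\sim(1-\gamma)\log k$ on taking $s=\delta n/k$. In particular, the posterior can be consistent when the observed fraction of species tends to zero.

For comparison, Wu & Yang (2019) consider distributions whose positive masses are at least $1/k$. Their minimax risk, for squared error divided by $k^2$, has logarithm of order $-\{(n\log k)/k\}^{1/2}$ when $k/\log k\ll n\ll k\log k$, and it is bounded away from zero when $n=O(k/\log k)$. Thus the rate in the Corollary has the minimax form, up to the constant in the exponent.

We now turn to the role of the tail of $\pi$. In the next theorem, probabilities also include the randomness of the population.

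**THEOREM 3.** *Let $n=\lfloor\tau k\rfloor$ with $\tau>0$, and let $p_i=W_i/\sum_{l=1}^kW_l$, where the $W_i$ are independent with a distribution $F_0$ on $(0,\infty)$ that has finite mean.*

*a) If the assumptions of Theorem 1 hold and $\rho(l)/l\to0$, the posterior is consistent for every $F_0$.*

*b) If $\liminf\rho(l)/l>0$, there is $\varepsilon>0$ such that $K\le(1-\varepsilon)k$ with high probability, for every $F_0$.*

*c) If $\rho(l)/\log l\to0$, there is a dense $G_\delta$ set of distributions $F_0$ on $(0,1]$, in the weak topology, for each of which $K/k\to\infty$ in probability along a subsequence.*

The exponent 14 is not optimized, and tails with $\rho(l)$ between the orders $\log l$ and $(\log l)^{14}$ remain open. We make no claim about other base measures or about the coverage of credible intervals.

All proofs are in the Appendix. The main step shows that the posterior fits the numbers of rarely observed species almost as well as the truth does, however it fits the others. Among the values of $K$ that allow such a fit, $\pi$ then selects a small one. Reporting the smallest plausible value is a classical idea (Efron & Thisted, 1976; Donoho, 1988), and Wang & Lindsay (2005) use a penalty for a similar purpose. Local Hellinger bounds for the nonparametric maximum likelihood estimator of a Poisson mixture are given in the preprint arXiv:2612.29396. Here we need a local bound for a posterior, and it must include the unobserved species.

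## 4. GIBBS MODELS

A Gibbs-type prior with finitely many species is obtained from (1) by fixing $F$ to be a gamma distribution with shape $a$ (Gnedin & Pitman, 2006). Its posterior is

$$\pi_n(l)\propto\pi(l)\,\frac{l!}{(l-K_n)!}\,\frac{\Gamma(la)}{\Gamma(n+la)}\qquad(l\ge K_n).\tag{4}$$

For a fixed population this is consistent under every $\pi$ (Bissiri et al., 2013, Proposition 1). When species remain unseen, no choice of $\pi$ works, even for nearly uniform populations.

**PROPOSITION 1.** *For every $\pi$ and $a>0$, there is a sequence of populations and sample sizes, with $k\to\infty$, $1/2\le kp_i\le3/2$ and $n/k$ converging to a finite positive limit, along which (4) is not consistent.*

## APPENDIX

Throughout, $k$ is large and $c,C$ denote positive constants that do not depend on $k$. Put $\psi_j(\lambda)=e^{-\lambda}\lambda^j/j!$. For a finite measure $\mu$ on $(0,\infty)$, write $\mu_j=\int\psi_j\,\mathrm d\mu$ and let $|\mu|=\sum_{j\geq0}\mu_j$ be its total mass. The subscript notation is also used for signed measures.

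Let $\nu=\sum_i\delta_{np_i}$, and let $f_j$ be the number of species observed $j$ times, so that $f_0=k-K_n$. The function $d(a,b)=a\log(a/b)-a+b$ satisfies

$$(\sqrt a-\sqrt b)^2\le d(a,b)\le\min\big[(a-b)^2/b,\ C\{1+\log_+(a/b)\}(\sqrt a-\sqrt b)^2\big].\tag{A1}$$

Define

$$D_+(\mu)=\sum_{j\ge1}d(f_j,\mu_j),\qquad D(K,\mu)=d(K-K_n,\mu_0)+D_+(\mu),$$

and $\Phi(K,\mu)=\log\pi(K)-D(K,\mu)$. Finally, let

$$L_0=\log(k+n),\qquad L=\lceil\log(K+k+n)\rceil,\qquad N=e^L,\qquad\Lambda=L^{12}.$$

**LEMMA 1.** *With probability tending to one, uniformly over populations,*

$$d(f_j,\nu_j)\le3L_0,\qquad(f_j-\nu_j)^2\le CL_0(\nu_j+L_0)\qquad(j\ge0).\tag{A2}$$

*Proof.* If the sample size is Poisson with mean $n$, then $f_j$ is a sum of independent Bernoulli variables and has mean $\nu_j$. By Chernoff's bound, $d(f_j,\nu_j)>z$ has probability at most $2e^{-z}$. Conditioning on the sample size being $n$ multiplies this by at most $en^{1/2}$. Now take a union bound over $j\le n$. For $j>n$ we have $f_j=0$ and $\nu_j\le1$. The second inequality follows from the first and (A1). □

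From now on we assume (A2). It implies that $f_j=0$ whenever $\nu_j<e^{-3L_0-1}$.

Let $H_t$ be the lognormal distribution with parameters $t$ and $\sigma^2$. Let $\mathcal M_t$ be $e^{|\mu|}$ times the law of the gamma process with shape measure $\theta H_t$ (Tsilevich et al., 2001). Under this $\sigma$-finite measure, the restrictions of $\mu$ to the sets of a finite partition factorize, and $\mu(I)$ has density $w^{a-1}/\Gamma(a)$ with $a=\theta H_t(I)$. The next lemma uses the latent scale variable of James et al. (2009).

**LEMMA 2.** *The posterior $\pi_n$ is the marginal of*

$$\Pi(K,\mathrm dt,\mathrm d\mu)\propto\tilde\pi(K)\,\psi_{K-K_n}(\mu_0)\,e^{-D_+(\mu)}\,\mathcal M_t(\mathrm d\mu)\,\mathrm dt,\tag{A3}$$

*where $K\geq K_n$ and $\tilde\pi(K)=\pi(K)K!/\Gamma(K+\theta)$. The density on the right is $\exp\{\Phi(K,\mu)+O(L)\}$. With $\Pi$-probability tending to one, uniformly in the sample, $|\mu|\le2N$ and $|t|\le2L$.*

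*Proof.* Set $n_j=0$ for $j>K_n$. Then

$$\Gamma(n)\prod_jP_{j,K}^{n_j}=\int_{\mathbb R}\prod_{j=1}^K(e^tV_j)^{n_j}\exp(-e^tV_j)\,\mathrm dt.$$

The $e^tV_j$ are a sample from a Dirichlet process with parameter $\theta H_t$. That process is a normalized gamma process, and it is independent of the total mass, whose $K$th moment is $\Gamma(K+\theta)/\Gamma(\theta)$. Hence integrating (A3) gives (2). Moreover, $|\mu|$ given $K$ is gamma with shape $K+\theta$, which proves the bound on $|\mu|$. Stirling's formula gives the form of the density.

To bound $t$, condition on $K$ and on the pattern of ties among the $V_j$. The density of $t$ is then proportional to a product of factors $\int\lambda^se^{-w\lambda}H_t(\mathrm d\lambda)$, one for each group of $w\ge1$ tied species with $s$ observations in all. The logarithmic derivative of a factor is

$$s-w\tilde{\mathbb E}\lambda=(\tilde{\mathbb E}\log\lambda-t)/\sigma^2,$$

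where $\tilde{\mathbb E}$ refers to the normalized integrand.

The right side increases with $s$. For $s\le1$ we have $\tilde{\mathbb E}\lambda\le e^{t+3\sigma^2/2}$, since $e^{-w\lambda}$ is decreasing. The derivatives therefore sum to at least $1-Ke^{t+3\sigma^2/2}$, which exceeds $1/2$ for $t\le-\log K-C$.

If some derivative is at least $-1$, then $\tilde{\mathbb E}\lambda\le n+1$, and Jensen's inequality gives $t\le\log(n+1)+\sigma^2$. So $t$ has exponential tails beyond these two points. □

**LEMMA 3.** *With $\Pi$-probability tending to one, uniformly in the sample,*

$$\Phi(K,\mu)\ge\Phi(K',\mu')-CL^{14}$$

*for all $K',\mu'$ such that $K_n\le K'\le N$, $|\mu'|\le4N$ and $\mu'=\mu$ on $(\Lambda,\infty)$.*

*Proof.* We use moment matching, as in Ghosal & van der Vaart (2001), but conditionally. Fix an integer $L\ge L_0$. Condition on $t$, with $|t|\le2L$, and on the restriction of $\mu$ to $(\Lambda,\infty)$. Take an admissible pair $(K',\mu')$. Apart from terms free of $\mu$,

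$$\Phi(K',\mu)=(K'-K_n)\log\mu_0+\sum_{j\ge1}f_j\log\mu_j-|\mu|.\tag{A4}$$

Apply Gauss–Radau quadrature, with a fixed node at $\Lambda$, to $e^{-\lambda}\mu'(\mathrm d\lambda)$ on $(0,\Lambda]$ (Gautschi, 2004, §1·4). This gives a positive measure with at most $4\Lambda+1$ atoms in $(0,\Lambda]$ and the same moments up to order $8\Lambda$. A measure that already has so few atoms is left unchanged. The higher moments do not decrease, because the Hermite interpolation remainder of $\lambda^j$ is a nonnegative multiple of $\lambda-\Lambda$.

Multiply this measure by $e^\lambda$ and substitute it for $\mu'$ on $(0,\Lambda]$. No $\mu_j'$ decreases, and the total mass grows by at most $4N\sum_{j>8\Lambda}\Lambda^j/j!\le1$.

Split $(0,\Lambda]$ into intervals of length $\epsilon=1/\lceil N^2\rceil$. Attach each atom $\lambda>1$ to its own interval, and each atom $\lambda\le1$ to the next interval on the right. For $\lambda'$ in the attached interval,

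$$\psi_j(\lambda')\ge e^{-2\epsilon}(1-\epsilon)^j\psi_j(\lambda).$$

Let $w_I$ be the mass attached to $I$. Consider the measures that give mass in $[w_I,w_I+1]$ to each $I$ with $w_I>0$, and mass at most one to the rest of $(0,\Lambda]$. By (A4) and $K',n\le N$, they satisfy $\Phi(K',\mu)\ge\Phi(K',\mu')-C\Lambda$.

Each of these intervals has $a=\theta H_t(I)\ge e^{-CL^2}$, and $\int_{w_I}^{w_I+1}w^{a-1}\mathrm dw/\Gamma(a)\ge ca/N$. Hence the conditional normalizing constant of (A3) is at least $\exp(\Phi^*-C\Lambda L^2)$, where $\Phi^*$ is the supremum over admissible pairs.

The set $\{K\le N,\ |\mu|\le2N\}$ has reference measure at most $CN^{1+\theta}$. For large $C$, its intersection with $\{\Phi<\Phi^*-CL^{14}\}$ therefore has conditional probability at most $e^{-L}$. Sum over $L\ge L_0$ and use Lemma 2. □

We want to apply Lemma 3 with $\mu'$ equal to $\nu$ near the origin. The difficulty is to join $\nu$ to $\mu$ without losing likelihood, and the following cut-off function is designed for this.

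Let $h=\lfloor L^{9/2}\rfloor$, $m=20L$ and $\alpha(\lambda)=(h/m)\log(\lambda/b)$. Here $b$ is any number for which the *block* $\mathcal B=\{\lambda:|\alpha(\lambda)|\le2\}$ lies in $[\Lambda/4,\Lambda/2]$. Let $\Theta(\alpha)$ be the probability that a binomial variable with parameters $m$ and $(1-\sin\alpha)/2$ exceeds $m/2$. Define $\varphi(\lambda)$ to be $1$, $\Theta\{\alpha(\lambda)\}$ or $0$ according as $\alpha(\lambda)\le-1/2$, $|\alpha(\lambda)|<1/2$ or $\alpha(\lambda)\ge1/2$.

**LEMMA 4.** *For each integer $j$ with $|\alpha(j)|\le1$, there are coefficients with $|c_{j,l}|\le CL^{1/2}/(1+|l|)$ such that, on $(0,\infty)$,*

$$\Big|\varphi\psi_j-\sum_{|l|\le L}c_{j,l}\psi_{j+hl}\Big|\le CN^{-2},\qquad\psi_{j+hl}\le C\psi_j+N^{-3}\quad(|l|\le L).$$

*Proof.* Since $\psi_i(\lambda)\le e^{-d(i,\lambda)}$, there is a constant $C_1$ such that

$$\psi_i(\lambda)\le N^{-3}\qquad(i\le\Lambda,\ |\lambda-i|\ge C_1L^{13/2}).\tag{A5}$$

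As $hL\le L^{11/2}$, it suffices to treat $|\lambda-j|\le2C_1L^{13/2}$. Such $\lambda$ lie in $\mathcal B$, and $\xi=h\log(\lambda/j)=O(1/L)$. Moreover,

$$\psi_{j+hl}(\lambda)=e^{l\xi}\,\psi_j(\lambda)\,\frac{j^{hl}j!}{(j+hl)!}.$$

The last factor is $1+o(1)$, because $(hL)^2/j\to0$. This proves the second inequality.

By Hoeffding's inequality, $|\varphi-\Theta(\alpha)|\le N^{-2}$ on $\mathcal B$. The function $\Theta$ is a trigonometric polynomial of degree at most $m$, bounded by one. By Parseval's identity,

$$\Theta\{\alpha(\lambda)\}=\sum_{|q|\le m}a_qe^{\mathrm iq\xi/m},\qquad\sum_q|a_q|\le(2m+1)^{1/2}.$$

Interpolate $z\mapsto e^{z\xi}$ at $-L,\ldots,L$, and evaluate at $z=\mathrm is$ with $s=q/m$. For $s\neq0$, the Lagrange weight of the node $l$ has modulus

$$\frac{|s|\prod_{v=1}^L(v^2+s^2)}{|\mathrm is-l|\,(L+l)!\,(L-l)!}\le\frac C{1+|l|},$$

and the bound is trivial for $s=0$. By the Hermite–Genocchi formula, the interpolation error is at most

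$$C(L!)^2|\xi|^{2L+1}e^{L|\xi|}/(2L+1)!\le N^{-3}.$$

Sum over $q$, multiply by $\psi_j$ and take real parts. □

Put $e_j=(\sqrt{f_j}-\sqrt{\mu_j})^2$ for $j\ge1$, and $e_0=(\sqrt{K-K_n}-\sqrt{\mu_0})^2$. Let $\chi$ be Lebesgue measure on $(0,\Lambda]$, so that $3/4\le\chi_j\le1$ for $j\le\Lambda/2$.

**LEMMA 5.** *If $|\mu|\le2N$, there is $\mu'$ with $|\mu'|\le4N$, $\mu'=\mu$ on $(\Lambda,\infty)$ and $1/2\le\mu_0'-\nu_0\le2$, such that*

$$D(k,\mu')\le D(K,\mu)-\frac12\sum_{0\le j<\Lambda/4}e_j+CL^{14}.$$

*Proof.* There are at least $cL^{7/2}$ disjoint blocks, and $\sum_je_j\le K+|\mu|\le3N$. Hence one block satisfies

$$\sum_{j\in\mathcal B}e_j\le CL^{-5/2}(1+E),\qquad E=\sum_{j<\min\mathcal B}e_j,\tag{A6}$$

since otherwise the partial sums would grow beyond $3N$. This selection is in the spirit of the hole-filling argument of Widman (1971). With this block, let

$$\mu'=\varphi\nu+(1-\varphi)\mu+\chi.$$

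We consider three ranges of $j$.

First let $j=0$ or $\alpha(j)<-1$. By (A5), $1/2\le\mu_j'-\nu_j\le2$. So $d(f_j,\mu_j')\le CL^2$ by (A1) and (A2), and these terms sum to at most $CL^{14}$.

Next let $\alpha(j)>1$, and let $j_1$ be the first such integer. If $\varphi(\lambda)>0$ and $\lambda'\in[j_1-1,j_1]$, the ratio $\psi_j(\lambda')/\psi_j(\lambda)$ increases with $j$. By (A5) it exceeds $2N$ at $j_1$. Thus $(\varphi\mu)_j$ and $(\varphi\nu)_j$ are at most $\chi_j$, and $0\le\mu_j'-\mu_j\le2\chi_j$. The differences $d(f_j,\mu_j')-d(f_j,\mu_j)$ in this range sum to at most $2\Lambda$.

Finally let $|\alpha(j)|\le1$. Put $\Delta=\nu-\mu$ and $w_j=\nu_j+\mu_j+1$. Lemma 4 gives

$$\mu_j'-\mu_j=\sum_lc_{j,l}\Delta_{j+hl}+O(1),\qquad w_{j+hl}\le Cw_j.$$

All the indices $j+hl$ lie in $\mathcal B$, and $\Delta_i^2/w_i\le C(e_i+L)$ for $i\geq1$ by (A2). The Cauchy–Schwarz inequality yields

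$$\sum_{|\alpha(j)|\le1}\frac{(\mu_j'-\mu_j)^2}{w_j}\le CL(\log L)^2\sum_{j\in\mathcal B}(e_j+L).$$

We also have

$$\big(\sqrt{\mu_j'}-\sqrt{\mu_j}\big)^2\le C\{(\mu_j'-\mu_j)^2+\Delta_j^2\}/w_j.$$

Indeed, if $\nu_j\le2\mu_j+1$ then $w_j\le4(\mu_j+\mu_j')$, and otherwise the left side is at most $w_j\le9\Delta_j^2/w_j$. Since $f_j/\mu_j'\le2N$, inequalities (A1) and (A6) give

$$\sum_{|\alpha(j)|\le1}d(f_j,\mu_j')\le CL^2(\log L)^2\sum_{j\in\mathcal B}(e_j+L)\le E/2+\Lambda.$$

Here we used that $\mathcal B$ contains $O(\Lambda L^{-7/2})$ integers.

By (A1), $D(K,\mu)\ge E+\sum_{\alpha(j)>1}d(f_j,\mu_j)$. Adding the three ranges completes the proof. □

Lemmas 3 and 5 show that, for any $\pi$, with high probability,

$$\frac12\sum_{0\le j<\Lambda/4}e_j\le\log\frac{\pi(K)}{\pi(k)}+CL^{14}.\tag{A7}$$

*Proof of Theorem 1.* If $K>k$, then (A7) gives $\sum_{l=k}^{K-1}\rho(l)/l\le CL^{14}$, where $L=O(\log K)$. By a), this is impossible for $K\ge2k$. So $K<2k$ and $L=O(\log k)$. By b), $\rho(l)\geq c\rho(k)$ for $k\leq l\leq 2k$, and the upper bound in (3) follows.

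For the lower bound, (A2) gives

$$K\ge K_n\ge k-\nu_0-k^{2/3},\qquad\nu_0\le k(s)+ke^{-s}.$$

This settles $s\ge\beta_k$. If $s<\beta_k$ and $\beta_k$ is below a fixed constant, the bound is trivial for large $C$. So assume that $s<\beta_k$ and that $\beta_k$ is large.

By Karamata's theorem, $-\log\pi(k)$ is $O\{\rho(k)\}$ if $\rho$ has positive index, and it is $k^{o(1)}$ otherwise. The right side of (A7) is therefore at most $C\{\rho(k)+k^{1/2}\}\le Cke^{-\beta_k/2}$. With (A2), this gives

$$|\mu_0-\nu_0-(K-k)|+\max_{1\le j<\Lambda/4}|\mu_j-\nu_j|\le Cke^{-\beta_k/4}.\tag{A8}$$

We use a Chebyshev polynomial $T_q$, as do Wu & Yang (2019), and square it to obtain a one-sided bound. Let $q=\lfloor c_0\beta_k\rfloor$, $s'=\min(s,q)$ and

$$g(\lambda)=\left[\frac{T_q\{1+(s'-\lambda)/(4q)\}}{T_q\{1+s'/(4q)\}}\right]^2.$$

Then $g(0)=1$ and $0\le g\le1$ on $[0,s']$. For $v\ge0$ we have $|T_q(1-2v)|\le\max(1,4v)^q\le e^{4qv}$. Hence, for $\lambda\ge s'$,

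$$e^{-\lambda}g(\lambda)\le T_q\{1+s'/(4q)\}^{-2}\le4\exp\{-c(s\beta_k)^{1/2}\}.$$

Cauchy's estimate on the circle of radius $q$ gives $|g^{(j)}(0)|\le64^q$. Now $\int e^{-\lambda}g\,\mathrm d\mu=\sum_{j\le2q}g^{(j)}(0)\mu_j$, and likewise for $\nu$. For small $c_0$, (A8) yields

$$0\le\int e^{-\lambda}g\,\mathrm d\mu\le\int e^{-\lambda}g\,\mathrm d\nu+K-k+Cke^{-\beta_k/8}.$$

The last integral is at most $k(s)+4k\exp\{-c(s\beta_k)^{1/2}\}$, which proves (3). □

*Proof of Theorem 2.* Sufficiency follows from (3) with $s=n\min_ip_i$. For necessity, pass to a subsequence along which $\tau=n/k\le M/\beta_k$, for a constant $M$.

Let $q=\lceil\beta_k\rceil$. Let $w_x$ be the Lagrange weights for evaluation at zero from the nodes $x\in\{2,3\}\cup\{1,4,\ldots,q^2\}$. Then

$$\sum_xw_x=1,\qquad\sum_xw_xx^l=0\quad(1\le l\le q+1),\qquad\sum_xx|w_x|\le C_0,$$

with $C_0$ absolute. For the last bound, $w_2$ and $w_3$ are bounded, and

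$$|w_{i^2}|=\frac{12\,(q!)^2}{|(i^2-2)(i^2-3)|\,(q+i)!\,(q-i)!}\le Ci^{-4}.$$

Let $\varepsilon=1/(8C_0)$ and $0<a<1/2$. For each node $x$, give frequency $ax/k$ to $\lceil2\varepsilon k|w_x|\rceil$ species. This uses at most half of the species and half of the total frequency. Share the remainder equally among the other species. Then $\min_ip_i\ge a/k$ and $\max_inp_i=O(\log k)$.

Put $\Delta=\varepsilon k\sum_xw_x\delta_{a\tau x}$ and $\nu'=\nu-\Delta$, so that $\nu'\geq\nu/2$ and $|\Delta_j|\le\nu_j/2\le\nu_j'$. Expand $\sum_j\Delta_jz^j=\int e^{\lambda(z-1)}\mathrm d\Delta$ in powers of $z-1$, and use $a\tau x\le9aMq$. Given $\kappa>0$, a sufficiently small $a$ yields

$$|\Delta_0-\varepsilon k|+\sum_{j\ge1}|\Delta_j|\le Ck\sum_{l>q+1}\frac{(18aMq)^l}{l!}\le\kappa ke^{-q}\le\kappa\min\{k,\rho(k)\}.$$

By Theorem 1 we may assume $L=O(\log k)$. Take $K'=\lfloor(1-\varepsilon)k\rfloor$, and let $\mu'$ be $\nu'+\chi$ plus the restriction of $\mu$ to $(\Lambda,\infty)$. Jensen's inequality gives $\nu_0\ge ke^{-2M}$. Since

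$$K'-K_n-\nu_0'=(f_0-\nu_0)+(\Delta_0-\varepsilon k)+O(1),$$

we have $K'\ge K_n$ for small $\kappa$.

For $j\le\Lambda/2$ we have $1/2\le\mu_j'-\nu_j'\le2$. Hence (A1) and (A2) give

$$d(K'-K_n,\mu_0')\le C\{L^2+\kappa\rho(k)\},\qquad d(f_j,\mu_j')\le C(L^2+|\Delta_j|)\quad(1\leq j\leq\Lambda/2).$$

For $j>\Lambda/2$ we have $f_j=0$, and these terms exceed those of $D(K,\mu)$ by at most $\Lambda+1$ in total. Lemma 3 now gives

$$\log\{\pi(K')/\pi(K)\}\le C\kappa\rho(k)+CL^{14},$$

with $C$ independent of $\kappa$. If $K\ge(1-\varepsilon/2)k$, the left side is at least $c\varepsilon\rho(k)$. For small $\kappa$ this is a contradiction, so the posterior is not consistent. □

*Proof of Theorem 3, parts a) and b).* The preceding bounds are uniform over populations, so they apply conditionally on the $W_i$. In case a), $\beta_k\to\infty$. Take $s=\beta_k^{-1/2}$ in (3), and note that $k(s)/k\to0$ in probability by the law of large numbers.

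In case b), inequality (A7) again gives $K<2k$. Use Lemma 3 with the measure $\mu'$ of Lemma 5 and $K'=\lfloor(1-2\varepsilon)k\rfloor$. Since $\nu_0\ge ke^{-\tau}$, for small $\varepsilon$ we have $K'\ge K_n$ and $d(K'-K_n,\mu_0')\le5e^\tau\varepsilon^2k$. Therefore

$$\log\{\pi(K')/\pi(K)\}\le6e^\tau\varepsilon^2k.$$

If $K>(1-\varepsilon)k$, the left side is at least $c\varepsilon k$, which is impossible for small $\varepsilon$. □

For part c) we need a way to move atoms that leaves the likelihood almost unchanged. It comes from the classical theory of quasi-orthogonal polynomials (Akhiezer, 1965, Ch. 1).

**LEMMA 6.** *Let $Q=\sum_iu_i\delta_{\lambda_i}$ have $R$ atoms, listed in increasing order. Put*

$$B_i=u_i\prod_{j\ne i}(\lambda_i-\lambda_j)^2,\qquad B=\Big(\sum_iB_i^{-1}\Big)^{-1},\qquad v_i=(B/B_i)^{1/2}.$$

*For $s>0$, let $\lambda_i'$ be the ordered eigenvalues of $\mathrm{diag}(\lambda_i)-svv^{\mathrm T}$. There are weights $u_i'>0$ such that $\sum_iu_i'\delta_{\lambda_i'}$ has the moments of $Q$ up to order $2R-2$, while its moment of order $2R-1$ is smaller by $sB$. For fixed $s$, this map is injective and preserves $\prod_i\mathrm d\lambda_i\,\mathrm du_i/u_i$.*

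*Proof.* Let $\Omega(\lambda)=\prod_i(\lambda-\lambda_i)$, and let $\Omega_-$ be the monic orthogonal polynomial of $Q$ of degree $R-1$. Integrating $\Omega_-(\lambda)\Omega(\lambda)/(\lambda-\lambda_i)$ gives

$$u_i\Omega_-(\lambda_i)\Omega'(\lambda_i)=\int\Omega_-^2\,\mathrm dQ.$$

The residues of $\Omega_-/\Omega$ sum to one, so this integral equals $B$ and $\Omega_-/\Omega=\sum_iv_i^2/(\lambda-\lambda_i)$. The $\lambda_i'$ are thus the zeros of $\Omega+s\Omega_-$.

This is also the characteristic polynomial of the Jacobi matrix of $Q$ after $s$ is subtracted from its last diagonal entry. The spectral measure of that matrix has the stated moments.

Let $m_0,\ldots,m_{2R-1}$ be the moments of $Q$, which determine $Q$. The confluent Vandermonde determinant gives

$$\prod_i\frac{\mathrm d\lambda_i\,\mathrm du_i}{u_i}=\frac{\mathrm dm_0\cdots\mathrm dm_{2R-1}}{\prod_iu_i^2\prod_{i<j}(\lambda_i-\lambda_j)^4}=\frac{\mathrm dm_0\cdots\mathrm dm_{2R-1}}{\{\det(m_{i+j})_{0\le i,j<R}\}^2}.$$

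Both this determinant and $B$ depend only on $m_0,\ldots,m_{2R-2}$. The map translates the last coordinate, so it is injective and preserves the measure. □

*Proof of Theorem 3, part c).* Let $F_*$ have $r_0<\infty$ support points in $(0,1]$, and fix $M\ge1$ and $0<\eta<1/4$. We shall construct distributions $F_k$ on $(0,1]$, within total variation distance $3\eta$ of $F_*$, such that $K>Mk$ with high probability when the $W_i$ are drawn from $F_k$.

This suffices, by a category argument as in Freedman (1965). For fixed $k$, the probability of $K\le Mk$ is weakly continuous in $F_0$. So the set of $F_0$ for which it is below $1/M$ for some $k\ge M$ is open, and the construction shows that it is dense. The distributions on $(0,1]$ form a Polish space, and we intersect these sets over integer $M$.

*Step 1: the population.* Fix a large integer $r$, to be chosen in Step 4. Constants may depend on $r$, $F_*$, $M$ and $\eta$. Define

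$$k^{-1/2}=x^{2r+2+2/r+3/4},\qquad x_0=x^{1+1/r},\qquad y=x^{1/2},\qquad\ell=\log(1/x)\asymp\log k.$$

Let $c_*=\tau/\{(1-2\eta)\int w\,F_*(\mathrm dw)\}$. The distribution $F_k$ gives mass $\eta$ to $x_0/c_*$, mass $\eta/r$ to each of $x/c_*,\ldots,rx/c_*$, and mass

$$\varepsilon_k=\eta(r!)^2x_0^2x^{2r}y^{-2r-2}$$

to $y/c_*$. The rest is proportional to $F_*$. Note that $\varepsilon_k\to0$ and $k\varepsilon_k\to\infty$.

By the law of large numbers, we may condition on a sequence of populations for which $\nu$ has $R=r+r_0+2$ atoms $a_0<\cdots<a_{R-1}$ with the following properties. Their masses are asymptotic to $k$ times those of $F_k$. Their locations satisfy $a_0\sim x_0$, $a_i\sim ix$ for $1\le i\le r$, and $a_{r+1}\sim y$, while the others converge to distinct positive limits.

Write $*$ for the index $r+1$, and let $J$ be the set of indices other than $0$ and $*$. Put

$$P(\lambda)=\prod_{i\in J}(\lambda-a_i)^2,\qquad Q_\mu(\mathrm d\lambda)=k^{-1}\lambda e^{-\lambda}\mu(\mathrm d\lambda),\qquad A=\eta x_0P(0)\asymp x^{2r+1+1/r}.$$

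By the choice of $\varepsilon_k$, the measure $P\,\mathrm dQ_\nu$ has two atoms, with masses asymptotic to $A$ at $a_0$ and $Ax_0/y$ at $a_*$. Also $k^{-1/2}\asymp Ax_0y^{3/2}$.

*Step 2: what the data imply.* The hypothesis on $\rho$ gives $-\log\pi(k)=o(\ell^2)$. By Lemma 2 and (A7), on the event $K\le Mk$ we may assume that

$$|t|\le C\ell,\qquad|\mu|\le2Mk,\qquad|\mu_j-f_j|+|\mu_j-\nu_j|\le k^{1/2}\ell^8\quad(1\le j\le\ell^2).\tag{A9}$$

The $l$th moment of $Q_\mu$ is $(l+1)!\,\mu_{l+1}/k$. So moments of $Q_\mu$ and $Q_\nu$ of any fixed order differ by $O(k^{-1/2}\ell^8)$. With $S_l=\int\lambda^lP\,\mathrm dQ_\mu$, we obtain

$$S_0\sim A,\qquad S_1\sim2Ax_0,\qquad S_2\sim Ax_0y,\qquad S_3\le S_2\,y^{1/2+o(1)}.$$

Consider the disjoint regions

$$I_0=(0,3x_0],\qquad I_*=[y/4,y^{1/3}],\qquad I_i=\{\lambda:|\lambda-a_i|\le a_i/\ell\}\quad(i\in J).$$

For the first two,

$$\int_{I_0}P\,\mathrm dQ_\mu\ge S_0-\frac{S_1}{3x_0}\sim\frac A3,\qquad\int_{I_*}\lambda^2P\,\mathrm dQ_\mu\ge S_2-\frac{yS_1}4-\frac{S_3}{y^{1/3}}\sim\frac{S_2}2.$$

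For $i\in J$, use the polynomial $g_i(\lambda)=P(\lambda)\{(a_i/\ell)^2(\lambda-a_i)^{-2}-1\}$. It is nonpositive off $I_i$, and at most $\{1+o(1)\}g_i(a_i)$ on $I_i$. Moreover, $g_i(a_i)Q_\nu\{a_i\}\ge cx^{2r+1}/\ell^2$, which dominates both $A$ and the moment errors. Hence $Q_\mu(I_i)\ge ca_i$. In particular, every region has $\mu$-mass at least $k^{1/2}$.

*Step 3: what the prior adds.* Let $z_0=1+1/r$, $z_1=\cdots=z_r=1$, $z_*=1/2$, and $z_i=0$ otherwise. Their mean $\bar z$ lies in $(1/2,1)$ for large $r$, and tends to one as $r\to\infty$. Put $E_*=\sum_i(z_i-\bar z)^2$.

The $a_i$ are bounded, so by (A2) only the indices $j=O(\ell/\log\ell)$ can have $f_j>0$, and $D(k,\nu)=o(\ell^2)$. Restrict (A3) to $K=k$, to $|t+\bar z\ell|\le1$, and to the following measures. They give mass in $[\nu\{a_i\},\nu\{a_i\}+1]$ to $[a_i(1-k^{-2}),a_i]$ for every $i$, and mass at most one elsewhere. For them $D(k,\mu)\le D(k,\nu)+C$. As in Lemma 3, the normalizing constant of (A3) is therefore at least

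$$\exp[-\ell^2\{E_*+o(1)\}/(2\sigma^2)].\tag{A10}$$

In the other direction, the density in (A3), summed over $K\le Mk$, is at most $k^{C}$. On $|\mu|\le2Mk$, the measure $\mathcal M_t$ is at most $e^{2M}k^\theta$ times the law of the gamma process with Lévy intensity $\theta H_t(\mathrm d\lambda)w^{-1}e^{-w/k}\mathrm dw$.

Call an atom *heavy* if its mass exceeds one, and *light* otherwise. Under that law, the total light mass has a bounded exponential moment. The locations of the heavy atoms form a Poisson process with intensity at most $C\ell H_t$. Comparing with (A10), and using the tail of the chi-squared distribution, we may assume two further facts. The total light mass is at most $\ell^3$. Any $R$ or $R+1$ heavy atoms satisfy

$$\sum(\log\lambda-t)^2\le\{E_*+o(1)\}\ell^2.\tag{A11}$$

By Step 2, each region $I_i$ contains a heavy atom $\lambda_i$. In the limit, the exponents $\zeta_i=-\log\lambda_i/\ell$ obey $\zeta_0\ge z_0$, $1/6\le\zeta_*\le1/2$ and $\zeta_i=z_i$ for $i\in J$. Under these constraints, the strictly convex function $\sum_i(\zeta_i+t/\ell)^2$ attains its minimum $E_*$ only at $\zeta=z$, $t=-\bar z\ell$. Thus (A11) forces

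$$\lambda_i=x^{z_i+o(1)},\qquad t=-\{\bar z+o(1)\}\ell.\tag{A12}$$

It also forces every other heavy atom to be $x^{\bar z+o(1)}$. Such an atom lies between $I_r$ and $I_*$, and in no region.

Let $G$ be the set of $(t,\mu)$ with (A9) and all these properties. It remains to prove that $\Pi(K\le Mk,\,G)\to0$.

*Step 4: a move that raises the prior density.* On $G$, put $u_i=Q_\mu\{\lambda_i\}$, so that $u_i\ge ca_i$ for $i\in J$. We have $\int_{\lambda>x/2}P\,\mathrm dQ_\mu\le2S_1/x=o(A)$, and $\lambda_0$ is the only heavy atom below $x/2$. Hence $u_0\sim\eta x_0$, and $|\mu|\le2Mk$ gives

$$\lambda_0\ge\eta x_0/(3M).\tag{A13}$$

Apply Lemma 6 to $\sum_iu_i\delta_{\lambda_i}$. Here

$$B_0\sim A\lambda_*^2,\qquad B\le B_*\le\{1+o(1)\}Ax_0y,$$

while $B_i\ge cx^{2r+1}\lambda_*^2$ for $1\le i\le r$, and $B_i\ge c$ for $i>r+1$.

Let $\kappa=\eta/(100M)$, and let $s$ be the integer power of two in $[\kappa\lambda_*,2\kappa\lambda_*)$. By (A13) and $\lambda_*\ge y/4$,

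$$s\sum_iv_i^2/\lambda_i\le24\kappa M/\eta+2\kappa+o(1)<1/2.$$

The first two terms on the right come from $i=0$ and $i=*$. It follows that $0<\lambda_i'\le\lambda_i$ and, taking determinants, that $\prod_i(\lambda_i'/\lambda_i)\ge1/2$.

Taking traces, $\sum_i(\lambda_i-\lambda_i')=s$. The indices $i\le r$ contribute $O(x)=o(s)$. The indices $i>r+1$ contribute at most $s\sum_{i>r+1}v_i^2=o(s)$, because the $r_0$ largest eigenvalues sum to at least any $r_0$ diagonal entries. Hence $\log(\lambda_*/\lambda_*')\ge\kappa/2$.

Writing $H_t'$ for the lognormal density, we deduce from (A12) that

$$\sum_i\log\frac{H_t'(\lambda_i')}{H_t'(\lambda_i)}\ge\frac\ell{\sigma^2}\Big\{\frac\kappa2\Big(\bar z-\frac12\Big)-\Big(1+\frac1r-\bar z\Big)\log2-o(1)\Big\}.\tag{A14}$$

Since $\kappa$ does not depend on $r$, we can fix $r$ so that the right side is at least $c\log k$.

*Step 5: the move does not affect the fit.* Form $\mu'$ from $\mu$ by replacing these $R$ atoms with atoms at the $\lambda_i'$ of $Q_{\mu'}$-mass $u_i'$.

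We first check that $|\mu'|\le Ck$. The integral of $P$ is preserved, so $u_0'\le Cx_0$. The integral of $\prod_{i>r+1}(\lambda-a_i)^2$, which is $O(x)$, is preserved, so $u_i'\le Cx$ for $i\le r+1$. The remaining weights are bounded. The claim follows from $\lambda_i'\ge\lambda_i/2$ and (A13).

The signed measure $Q_{\mu'}-Q_\mu$ has at most $2R$ atoms and annihilates polynomials of degree at most $2R-2$. It is therefore $-sB$ times the divided difference at these atoms, all of which are at most $\lambda_{R-1}$. Since $\mu_j\ge ck\lambda_{R-1}^{j-1}/j!$, we obtain

$$|\mu_j'-\mu_j|\le CsB\min(j^{2R}\mu_j,\ kC^j/j!)\quad(j\ge1),\qquad sB\le k^{-1/2}y^{1/2+o(1)}.$$

Put $\epsilon_j=\mu_j'/\mu_j-1$. As $f_j=0$ for $j>\ell^2$, inequality (A9) gives

$$D_+(\mu')-D_+(\mu)=\sum_{1\leq j\le\ell^2}\{(\mu_j-f_j)\epsilon_j+O(f_j\epsilon_j^2)\}+o(1)=o(1).\tag{A15}$$

The moment bounds of Step 2 also hold for $\mu'$, so every region has $\mu'$-mass at least $k^{1/2}$. The unmoved atoms contribute at most $\ell^3$ to the regions. The new atoms are thus exactly the heavy atoms of $\mu'$ in the regions, and they can be identified from $\mu'$.

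*Step 6: conclusion.* Split $G$ into $O(\ell)$ sets $G_s$ according to the value of $s$, and let $G_s'$ be the image of $G_s$, with $t$ unchanged.

By the multivariate Mecke formula (Last & Penrose, 2017, Ch. 4), summing over ordered $R$-tuples of atoms under $\mathcal M_t$ amounts to integrating their locations and masses against $\prod_i\theta H_t'(\lambda_i)\,\mathrm d\lambda_i\,\mathrm dw_i/w_i$, and the rest of the measure against $\mathcal M_t$. On both $G_s$ and $G_s'$ the relevant tuple is unique. Also $\mathrm d\lambda_i\,\mathrm dw_i/w_i=\mathrm d\lambda_i\,\mathrm du_i/u_i$. Lemma 6, (A14) and (A15) therefore give

$$\int_{G_s}e^{-D_+}\,\mathrm d\mathcal M_t\,\mathrm dt\le k^{-c}\int_{G_s'}e^{-D_+}\,\mathrm d\mathcal M_t\,\mathrm dt.$$

It remains to sum over $K$. The sum of $\tilde\pi(K)\psi_{K-K_n}(\mu_0)$ over $K\le Mk$ is at most the maximum of $\tilde\pi$ on $[K_n,Mk]$. Since $\mu_0'=O(k)$, the corresponding sum for $\mu'$, over all $K$, is at least half the minimum of $\tilde\pi$ on $[K_n,Ck]$. The ratio of these bounds is $k^{o(1)}$, because $K_n\ge f_1\geq ck$ and $\rho(l)=o(\log l)$.

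Hence $\Pi(K\le Mk,\,G_s)\le k^{-c+o(1)}$. Summing over $s$ completes the proof. □

*Proof of Proposition 1.* Fix $\tau>0$ and a small $\varepsilon>0$. For each $n$, consider a uniform population of $k\sim n/\tau$ species. Consider also a population with an even number $k'\sim(1+\varepsilon)k$ of species, half with frequency $1/(2k')$ and half with frequency $3/(2k')$.

In both cases $K_n/n$ converges in probability, since $\mathrm{var}(K_n)=O(n)$. By the strict concavity of $1-e^{-\lambda}$, the second limit is the smaller when $\varepsilon$ is small.

Increasing $K_n$ by one multiplies (4) by $(l-K_n)_+$, so the posterior is stochastically increasing in $K_n$. With probability tending to one, the second posterior median is therefore no larger than the first. As $k'/k\to1+\varepsilon$, the posterior cannot be consistent along both sequences. □
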